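# On the Optimality of Sub-sampled Proximal Newton Algorithm for Sparse Learning in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much second order information can accelerate sparse regression in high dimensions. An algorithm sweeps $T$ times over the $d$ features, one block at a time, performs arbitrary computations, and records a total of $B$ bits per feature. For $s$-sparse regression with $n$ Gaussian observations and condition number $\kappa$, we prove that the best convergence rate changes at $B\approx s$, which is the cost of storing about $s$ observations. Below this threshold, no algorithm improves on the rate of accelerated gradient descent. Above it, no algorithm contracts the error by a factor better than about $\sqrt{s/B}$ per sweep, and the sub-sampled proximal Newton algorithm attains this factor in two sweeps. These results hold for $d\ge n^5$ and $n$ up to nearly $s^2$. A cruder bound holds for every $n$ and shows that quadratic convergence requires a doubly exponential budget. The lower bounds are information-theoretic. The main one is proved by a cavity argument applied to the record of the algorithm.

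## 1 Introduction

We study the sparse linear model

$$y=X\theta^*+\sigma\xi_0,\qquad X\in\mathbb R^{n\times d},\qquad \|\theta^*\|_0\le s\ll d, \tag{1.1}$$

where the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors and $\xi_0\sim\mathcal N(0,I_n)$ is independent of $X$. When $\Sigma$ is well conditioned, the statistical theory is well understood: convex regularizers give error $\sqrt{s\log d/n}$, and nonconvex ones give $\sqrt{s/n}$ for strong signals. When $d$ is very large, the cost of computing these estimators is dominated by scanning the features. Work on a small active set is cheap in comparison.

**Related Work:** Li et al. (2017) study a DC proximal Newton algorithm, for which they obtain local quadratic convergence within each of $\mathcal O(\log\log d)$ convex relaxations. Each Newton step is itself a $d$-dimensional Lasso problem. Cheaper steps give slower rates. Accelerated first order methods converge linearly (Lin and Xiao, 2015), as does a recent feature-distributed Lasso (arXiv:2612.12417). Sketched or sub-sampled Hessians give a linear rate that improves with the batch size (Pilanci and Wainwright, 2016; Wang et al., 2017).

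Known lower bounds on convergence rates restrict the form of the iterates or the oracle (Nesterov, 2004; Arjevani and Shamir, 2015, 2017). The closest to ours is due to Chen et al. (2017). They partition the data by features and prove an $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bound for updates that lie in a prescribed linear span. Arjevani and Shamir (2015) remove such assumptions for one round of communication. For sparse regression, there are lower bounds for a single linear sketch (Pilanci and Wainwright, 2016; Mai et al., 2023). Another line of work allows arbitrary messages and trades memory or communication against sample size (Steinhardt and Duchi, 2015; Braverman et al., 2016; Dagan and Shamir, 2018; Garg et al., 2026). It does not address convergence rates when the sample size is already sufficient.

**Motivation:** Li et al. (2017, Section 5.2) suggest sub-sampling the Hessian with a batch size of order $s\log d$ or larger. They expect linear or superlinear convergence depending on the batch size, call this tradeoff fundamental, and leave it open. Showing that it is fundamental means excluding every other use of the same resources. This is delicate for sparse problems. The Hessian on the true support has only $s^2$ entries, and an algorithm can afford exact Newton steps on active sets far larger than $s$.

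**Our Contribution:** We prove the tradeoff for all algorithms in a sweep model that places no restriction on computation or on what is recorded. Up to factors polynomial in $\kappa$, $T$ and $\log d$ in the location of the threshold, and in the range described in the abstract, the number of sweeps needed for error $\varepsilon$ is of order

$$\sqrt\kappa\,\log(1/\varepsilon)\quad\text{if }B\ll s,\qquad\qquad 1+\frac{\log(1/\varepsilon)}{\log(B/s)}\quad\text{if }B\gg s .$$

Second order information therefore starts to help at about $sd$ bits, far more than $s^2$ or even $n^2$. At the sample size $n\asymp s\log d$, this is nearly the whole data set. We know of no earlier lower bound of this kind for sparse regression. The matching upper bounds adapt known algorithms.

Our instance hides the tridiagonal chain of Nesterov (2004) among irrelevant features, in the spirit of pointer chasing (Nisan and Wigderson, 1993). The proof also borrows three tools: the score of a message as a conditional mean of noise (Barnes et al., 2020), the splitting of Gaussian noise into independent parts (e.g., Brennan et al., 2018), and cavity interpolation (Talagrand, 2011). The new step is a self-consistent estimate showing that the algorithm cannot concentrate its budget on the relevant features.

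**Organization:** Section 2 describes the algorithms and the model. Section 3 states the results, and Section 4 discusses their limits. Section 5 proves the lower bounds, with intermediate results proved in the appendices.

**Notations:** $A_{*j}$ is the $j$-th column of $A$, and $\|A\|_2$ and $\|A\|_F$ are its spectral and Frobenius norms. The letters $C,C_0,C_1,\dots$ denote large absolute constants, and $c_0,c_1$ denote small ones. Only $C$ may change between occurrences. We put

$$q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

## 2 Sub-sampled Proximal Newton Algorithm and the Sweep Model

**(I) The sweep model.** The columns of $X$ are cut into consecutive blocks $X_1,\dots,X_m$, each with at least $d/(2m)$ columns.

**Definition 2.1.** *A $(T,B,m)$-algorithm keeps a binary record, which is initially empty. It makes $T$ sweeps, each visiting the blocks in the order $1,\dots,m$. At a visit to block $a$, it appends a message that is any measurable function of $y$, $X_a$ and the record. The message belongs to a prefix-free set determined by $y$ and the record. The final record has at most $Bd$ bits, and the output $\widehat\theta$ is any function of $y$ and the final record. Shared randomness is allowed.*

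The budget may be spread unevenly and adaptively over features and sweeps. The model includes $T$ rounds of broadcast among $m$ machines that each hold one block.

**Remark 2.2.** *Suppose $mn^2\le d$ and numbers are stored with $\mathcal O(\log d)$ bits. Each of the following takes $\mathcal O(1)$ sweeps and $\mathcal O(\log d)$ bits per feature:*

- *computing a gradient or a Hessian-vector product;*
- *copying $d/n$ columns to the record, after which all work on them is free;*
- *solving a system in $X^\top WX+D$ with positive diagonal $W$ and $D$, by accumulating $XD^{-1}X^\top$.*

*The model thus covers quasi-Newton and interior point iterations, as well as the active set solver of Li et al. (2017).*

**(II) The sub-sampled proximal Newton algorithm** records $n_0$ rows of $X$ in its first sweep. Let $H$ be their sample second moment matrix. Let $\widehat g(\theta)$ be the rounded value of $X^\top(X\theta-y)/n$, which takes two sweeps to compute. Put $\delta_{n_0}=C_3\kappa\sqrt{s\log d/n_0}$, and define $\delta_n$ likewise.

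> **Algorithm 1.** Set $\theta^{(0)}=0$ and $R_0=2$. For $t=0,1,\dots$, set $\gamma_t=\delta_{n_0}R_t+8\delta_n$, $R_{t+1}=120\gamma_t$, and
> $$\theta^{(t+1)}\in\operatorname*{argmin}_\theta\ \widehat g(\theta^{(t)})^\top\theta+\tfrac12(\theta-\theta^{(t)})^\top H(\theta-\theta^{(t)})+\frac{2\gamma_t}{\sqrt s}\|\theta\|_1 .$$

**(III) The restarted accelerated gradient algorithm** uses only $\widehat g$. It alternates $\mathcal O(\sqrt\kappa)$ constrained accelerated steps with hard thresholding, as detailed in Appendix B.

## 3 Computational and Statistical Theories

**Definition 3.1.** *For $\kappa>1$, the class $\mathcal P(s,\kappa)$ consists of the models (1.1) with $I\preceq\Sigma\preceq\kappa I$, $\|\theta^*\|_2\le1$ and $\sigma^2\le\kappa$.*

**Assumption 1.** *$T\ge1$, $B\ge1$, $3(T+1)\le m\le s$ and $d\ge C_0m$.*

The condition $m\le s$ is harmless, since merging blocks only strengthens an algorithm.

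**Assumption 2.** *$n\ge s\log d$ and $d\ge n^5$.*

### 3.1 Computational Theory

**Theorem 3.2** (Lower Bound). *Suppose Assumption 1 holds. Define $\kappa_0$ in either of the following ways.*

*(a) If Assumption 2 also holds,*
$$\kappa_0=\min\Big\{\kappa,\ 1+c_0\sqrt{\frac{s}{T^3(B+n/m)\log^4d}}\Big\}.$$

*(b) For any $n$,*
$$\kappa_0=\min\Big\{\kappa,\ 1+\frac{c_0}{T^3B}\Big\}.$$

*Then for every $(T,B,m)$-algorithm there is a model in $\mathcal P(s,\kappa)$ under which, with probability at least $2/3$,*

$$\|\widehat\theta-\theta^*\|_2\ \ge\ \tfrac15\,q(\kappa_0)^{T+2}.$$

The term $n/m$ accounts for the $nd/m$ entries that are visible during one visit. The theorem has three consequences.

(1) If $B+n/m\le c_0^2s/(\kappa^2T^3\log^4d)$, then $\kappa_0=\kappa$. Nesterov's lower bound for gradient methods then applies to every algorithm.

(2) We have $q(\kappa_0)\ge\frac16\min\{1,\kappa_0-1\}$. For $\kappa\ge2$ and $B\ge\max\{s,n/m\}$, the contraction per sweep is therefore at best $\sqrt{s/B}$, up to factors in $T$ and $\log d$.

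(3) For $\kappa\ge2$, large $T$ and any sample size, reaching error $2^{-2^T}$ in $T$ sweeps requires $\log B=\Omega(2^T/T)$.

**Theorem 3.3** (Upper Bounds). *Suppose $mn\le d$ and $\varepsilon_{\rm stat}:=C_4\kappa\sqrt{s\log d/n}\le1$. For every model in $\mathcal P(s,\kappa)$, the following hold with probability at least $1-C/d$.*

*(a) If $C\kappa^2s\log d\le n_0\le n$, then $t$ steps of Algorithm 1 use $T=2t$ and $B\le C(n_0+t)\log d$, and*
$$\|\theta^{(t)}-\theta^*\|_2\le2\Big(C\kappa\sqrt{s\log d/n_0}\Big)^t+\varepsilon_{\rm stat}.$$

*(b) For $\varepsilon\in[\varepsilon_{\rm stat},1/2]$, the restarted accelerated gradient algorithm attains error $\varepsilon$ with $T\le C\sqrt\kappa\log(1/\varepsilon)$ and $B\le CT\log d$.*

Let $T^*$ be the least $T\ge1$ for which some $(T,B,s)$-algorithm attains error $\varepsilon$ with probability at least $1/2$ on every model in $\mathcal P(s,\kappa)$.

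**Corollary 3.4** (The Tradeoff). *Let $s\to\infty$ under Assumption 2, with $2\le\kappa=s^{o(1)}$, $\log d=s^{o(1)}$ and $2\varepsilon_{\rm stat}\le\varepsilon=o(1)$. Let $B=s^\alpha$ for a fixed $\alpha>0$.*

*(a) If $\alpha<1$ and $n\le s^{2-\Omega(1)}$, then $T^*=\Theta(\sqrt\kappa\log(1/\varepsilon))$.*

*(b) If $\alpha>1$ and $n\le sB$, then*
$$(2-o(1))\frac{\log(1/\varepsilon)}{\log(B/s)}-2\ \le\ T^*\ \le\ (4+o(1))\frac{\log(1/\varepsilon)}{\log(B/s)}+2 .$$
*Without the condition $n\le sB$, the same bounds hold with the leading constant $2$ replaced by $1-1/\alpha$.*

### 3.2 Statistical Theory

A *streaming algorithm* knows $y$, reads the columns one at a time in a fixed order, and has $M$ bits of rewritable memory.

**Corollary 3.5** (Bounded Memory). *Let $\Gamma=C_5\kappa^2T^3\log^4d$. Suppose Assumption 2 holds, $n\le s^2/(2\Gamma)$ and $M\le s^2d/(2T\Gamma^2n)$. Then every $T$-pass streaming algorithm obeys the conclusion of Theorem 3.2 with $\kappa_0=\kappa$.*

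The next result shows that $\log\log d$, the order of the number of relaxations in Li et al. (2017), is a lower bound on the number of passes needed for the oracle rate.

**Corollary 3.6** (Oracle Rate). *Let $d\to\infty$ under Assumption 2, with $n=\mathcal O(s\log d)$ and $d=n^{\mathcal O(1)}$. Take any streaming algorithm with $M\le nd/\log^{13}d$ and at most $c_1\log\log d$ passes. There is a model in $\mathcal P(s,2)$, all of whose nonzero coefficients have magnitude $\omega(\sqrt{\log d/n})$, on which its error is $\omega(\sqrt{s/n})$ with probability at least $2/3$.*

**Corollary 3.7** (Logistic Regression). *Theorem 3.2 holds for logistic responses, with the same conditions on $\Sigma$ and $\theta^*$, if the probability is lowered to $1/2$ and the error bound is divided by $C\sqrt{\kappa\log(2n)}$.*

## 4 Discussions and Future Work

### 4.1 Relation to local quadratic convergence

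Our bounds do not contradict quadratic convergence in the number of exact proximal Newton steps. For least squares, one such step solves the Lasso. The bounds concern the sweeps spent inside that step to find the relevant features. In our instance, each group of features becomes visible only after the previous group has been found. Curvature on the current active set does not help to find the next group. Curvature across all features does, and it costs about $s$ bits per feature.

### 4.2 Remaining gaps

The visiting order is fixed, so random reshuffling and partitions by observations are not covered. We have not optimized the powers of $T$ and $\log d$, or the condition $d\ge n^5$. Corollary 3.4(b) leaves a factor of two. When $n$ is much larger than $s^2$ and $B\ll s$, we do not recover the factor $\sqrt\kappa$.

## 5 Proofs of Main Results

We prove Theorem 3.2 on average over a random model. We may therefore fix the random seed of the algorithm.

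### 5.1 The hard instance

Put $L=3(T+1)$, $h=\lfloor m/L\rfloor$, $\beta=(\kappa_0-1)/4$ and $q=q(\kappa_0)$. The first $h$ blocks form *layer* $L$, the next $h$ form layer $L-1$, and so on down to layer $1$. In each layer we fix $r$ disjoint *cells* of $N$ columns.

- In case (a), each block of a layer contains $k=\lfloor s/m\rfloor$ cells, so $r=hk\ge s/(4L)$. We take $N=\lfloor d/(2mk)\rfloor\ge d/(4s)$.
- In case (b), $r=1$ and $N=\lceil d/(4L)\rceil$.

Each cell $c$ independently receives a uniform *active* column $J_c$ and a uniform sign $\chi_c$. Write $v$ for the collection of these choices.

Let $z_0,\dots,z_L\in\mathbb R^n$ and $\Xi,G\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. Set
$$\zeta_\ell=z_{\ell-1}-z_\ell,\qquad \rho^2=\frac{2\beta}{r+2\beta},\qquad \nu^2=1-2\rho^2.$$
For small $c_0$ we have $\rho^2\le1/4$. Define $U\in\mathbb R^{n\times d}$ by

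$$U_{*J_c}=\nu\,\Xi_{*J_c}+\rho\chi_c\zeta_\ell\quad\text{for each cell $c$ of layer }\ell,\qquad U_{*j}=\Xi_{*j}\quad\text{otherwise}. \tag{5.1}$$

The data are $X=U+G$ and $y=z_0$. Layers $\ell\ge T+2$ are called *deep*.

**Lemma 5.1.** *After $X$ and $y$ are multiplied by constants that do not depend on $v$, their law given $v$ belongs to $\mathcal P(s,\kappa)$, and $\sigma$ does not depend on $v$. The support of $\theta^*$ is the set of active columns, and its nonzero entries have magnitude at least $q^L(1-q^2)/\sqrt s$. Its restriction to the deep layers satisfies $\|\theta^*_{\rm deep}\|_2^2\ge q^{2T+3}/12$.*

The proof is in Appendix A.1. Below we absorb the rescaling into the algorithm.

Let $\widehat u$ be a unit vector on the deep layers, chosen as a function of the output, such that $\widehat\theta_{\rm deep}\in\mathbb R\widehat u$. Put
$$Z=\sum_{c\text{ deep}}\widehat u_{J_c}^2\in[0,1].$$
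Cauchy–Schwarz gives $\|\widehat\theta-\theta^*\|_2^2\ge(1-Z)\|\theta^*_{\rm deep}\|_2^2$. By Markov's inequality, Theorem 3.2 follows once we show

$$\mathbb EZ\le1/6. \tag{5.2}$$

Number the visits $\tau=1,\dots,Tm$, and let $\pi_\tau$ be the record after visit $\tau$. A visit to layer $\ell$ in sweep $i$ is *early* if $i<\ell$. We will use the *rectangle property*: for fixed $y$, the set of matrices $X$ that produce a given record is a product of sets, one for each block. The factor for a block changes only when that block is visited.

### 5.2 Proof of Theorem 3.2(a)

An algorithm may copy many active columns by chance, so the record does carry information about them. We control the amount by two estimates that feed into each other. While little has been recorded about the active columns, none of them can be told apart from the rest of its cell. While they cannot be told apart, they receive only their proportional share of the budget.

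Let $\mathcal H_\tau$ be the $\sigma$-field generated by $(v,y,U,\pi_\tau)$, and define

$$g_{a,\tau}=\mathbb E[G_a\mid\mathcal H_\tau].$$

By the rectangle property, $g_{a,\tau}$ is a function of $(y,U_a,\pi_\tau)$ and changes only at visits to block $a$.

If an event $E$ has standard Gaussian measure $p$ and $g=\mathbb E[G\mid E]$, Jensen's inequality gives $e^{\|g\|_F^2}\le e^{\|g\|_F^2/2}/p$. There are at most $2^{Bd}$ records for each $y$, so

$$\sum_a\max_\tau\mathbb E\|g_{a,\tau}\|_F^2=\sum_a\mathbb E\|g_{a,Tm}\|_F^2\le2Bd. \tag{5.3}$$

Let $v_a=\sum_{c\subset a}\chi_c\mathbf e_{J_c}$, where $\mathbf e_j$ is a coordinate vector. The *cost* of an early visit $\tau$ to block $a$ is $e_\tau=\|g_{a,\tau}v_a\|_2^2$. Let $E_{a,\tau}$ be the total cost of the early visits to $a$ up to time $\tau$. Set

$$K=C_1Ts(B+n/m),\qquad w_\tau=\exp\Big(-\sum_b\min\{E_{b,\tau}/K,1\}\Big),$$

and let $w_{a,\tau}\ge w_\tau$ be the same weight with the term $b=a$ omitted. Note that $K\ge Tkn$. Since $\rho^2\le48\beta T/s$,

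$$\eta:=C_2\rho^2\sqrt K\log^2d\ \le\ 12C_2\sqrt{C_1}\,c_0. \tag{5.4}$$

The constant $C_2$ is fixed in Appendix A.2. We then choose $C_1$, and finally $c_0$, small enough that $\eta\le1/2$. The constants in the next two lemmas do not depend on $C_1$ or $c_0$.

Call $(a,\tau)$ *admissible* if block $a$ lies in a layer $\ell\ge2$ and all visits to layers $\ell-1,\ell,\ell+1$ up to time $\tau$ are early. Layers are visited in decreasing order, so this holds whenever $\tau$ is an early visit to $a$. It also holds when $a$ is deep and $\tau=Tm$.

The first lemma says that an active column behaves like a random column of its cell. It is proved in Appendix A.2.

**Lemma 5.2** (Cavity Lemma). *Let $(a,\tau)$ be admissible and let $c$ be a cell of block $a$. Let $F$ be a function of $(v,y,U_a,\pi_\tau)$ with $|F|\le1$. Let a bar denote the average over the $2N$ values of $(J_c,\chi_c)$, with all other arguments held fixed. Then*

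$$\big|\mathbb E[w_{a,\tau}(F-\overline F)]\big|\le8\eta\,\mathbb E\big[w_{a,\tau}\overline{|F|}\big]+CTmn/N .$$

The second lemma turns this into a bound on the cost. It is proved in Appendix A.3.

**Lemma 5.3.** *If $\tau$ is an early visit to block $a$, then*

$$\mathbb E[w_{a,\tau}e_\tau]\le C\big(\mathbb E\|g_{a,\tau}\|_F^2/N+\eta^2k^2+kn/m\big).$$

The weight changes only at early visits. At an early visit to $a$, we have $w_{\tau-1}-w_\tau\le w_{a,\tau}e_\tau/K$. Sum over visits, and use (5.3), $d/N\le4s$ and $mk^2\le sn/m$. This gives

$$\mathbb E[1-w_{Tm}]\le\frac CK\big(TsB+Tm\eta^2k^2+Tkn\big)\le\frac C{C_1}\le\frac1{10}.$$

Now apply Lemma 5.2 with $\tau=Tm$ and $F=\widehat u_{J_c}^2$ to each deep cell. The averages $\overline F$ sum to at most $1/N$, so

$$\mathbb EZ\le\mathbb E[1-w_{Tm}]+\mathbb E[w_{Tm}Z]\le\frac1{10}+\frac5N+\frac{CsTmn}N .$$

The last term is at most $Cs^4n/d\le C/\log^4d$. This proves (5.2) when $C_0$ is large. ∎

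### 5.3 Proof of Theorem 3.2(b)

Given $(v,z)$, the layers are independent. Let $\mu_\ell$ be the conditional law of layer $\ell$, and let $\mu^0_\ell$ be the law with independent $\mathcal N(0,2)$ entries. Let $\mathcal A_\ell$ be the set of values of layer $\ell$ that are consistent with its early messages.

Define a second law $\mathbb Q$ for $(v,z,\pi_{Tm})$ as follows. Each layer uses data drawn from $\mu^0_\ell$ during its early visits. Just before its first other visit, its data are redrawn from $\mu_\ell(\cdot\mid\mathcal A_\ell)$. The rectangle property gives

$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{\ell\ge2}F_\ell,\qquad F_\ell=\frac{\mu_\ell(\mathcal A_\ell)}{\mu^0_\ell(\mathcal A_\ell)}.$$

Under $\mathbb Q$, only layers up to $\ell-2$ have been redrawn by the last early visit to layer $\ell$. Hence $\mathcal A_\ell$ is independent of $\zeta_\ell$ and of the pair $(J,\chi)$ of that layer.

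Let $f_j$ be the density of $X_{*j}/\sqrt2$ under $\mu^0_\ell(\cdot\mid\mathcal A_\ell)$ relative to the standard Gaussian law, and let $\mathrm{Ent}(f_j)$ be its relative entropy. Then $F_\ell=(\mathsf T_\rho f_J)(\chi\zeta_\ell/\sqrt2)$, where $\mathsf T_\rho$ is the Gaussian noise operator with correlation $\rho$. We use two standard facts (Bakry et al., 2014, Chapter 5):

$$\mathrm{Ent}(\mathsf T_\rho f)\le\rho^2\,\mathrm{Ent}(f),\qquad\sum_j\mathrm{Ent}(f_j)\le\log\frac1{\mu^0_\ell(\mathcal A_\ell)}.$$

The first is entropy decay for the Ornstein–Uhlenbeck semigroup. The second is superadditivity of relative entropy with respect to a product measure.

Since $\mu^0_\ell(\mathcal A_\ell)\ge\mathbb Q(\pi_{Tm}\mid v,z)$, the last logarithm has $\mathbb Q$-mean at most $Bd$. Pinsker's and Jensen's inequalities now give

$$\mathbb E_{\mathbb Q}(1-F_\ell)_+\le\sqrt{\rho^2Bd/(2N)}\le2\sqrt{\beta LB}.$$

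The total variation distance $\mathbb E_{\mathbb Q}(1-\prod_\ell F_\ell)_+$ is thus at most $2\sqrt{\beta L^3B}\le1/10$. Under $\mathbb Q$, the deep active columns are independent of $(y,\pi_{Tm})$. Therefore $\mathbb EZ\le1/10+1/N\le1/6$. ∎

## A Proof of Intermediate Results for Theorem 3.2

Let $A$ be the $L\times L$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$.

Put $p=\lceil100\log d\rceil$, and call an event *negligible* if its probability is at most $d^{-90}$. By Markov's inequality, any $d^2$ random variables $Y$ all satisfy $|Y|\le3\|Y\|_{L^p}$ outside a negligible event. We also use the standard fact that an $n_1\times n_2$ standard Gaussian matrix has spectral norm above $\sqrt{n_1}+\sqrt{n_2}+u$ with probability at most $e^{-u^2/2}$.

### A.1 Proof of Lemma 5.1

The vectors $u_\ell=r^{-1/2}\sum_{c\text{ in layer }\ell}\chi_c\mathbf e_{J_c}$ are orthonormal. Divide $X$ by $\sqrt{2-2\rho^2}$. A row then has covariance

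$$\Sigma=D+\beta\sum_{\ell,\ell'}A_{\ell\ell'}u_\ell u_{\ell'}^\top,$$

where $D$ is diagonal, with entries $1$ on the active columns and $1+2\beta/r$ elsewhere. Since $0\preceq A\preceq4I$, we have $I\preceq\Sigma\preceq\kappa_0I$.

The covariance of a row with the corresponding entry of $z_0$ is $\sqrt\beta u_1$. By joint Gaussianity, $z_0$ follows a linear model with noise variance at most $1$ and coefficient vector

$$\theta^\circ=\sqrt\beta\sum_\ell\phi_\ell u_\ell,\qquad\phi=(I+\beta A)^{-1}\mathbf e_1 .$$

Since $q+1/q=2+1/\beta$, the entry $\phi_\ell$ is proportional to $q^\ell(1-q^{2(L+1-\ell)})$. In particular $\phi$ is positive and decreasing, and $\theta^\circ$ has $Lr\le s$ nonzero entries.

We have $\phi_1\ge1/(1+2\beta)$, so $\|\theta^\circ\|_2^2\ge\beta/(1+2\beta)^2\ge q/\kappa_0$. Multiply $y$ by $\min\{\sqrt{\kappa_0},1/\|\theta^\circ\|_2\}$. Then $\sqrt q\le\|\theta^*\|_2\le1$ and $\sigma^2\le\kappa$.

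The bound on the smallest entry follows from $\phi_L/\phi_1\ge q^{L-1}(1-q^2)$. For $\ell\le T+1$, we have $\phi_{\ell+T+1}\ge\frac12q^{T+1}\phi_\ell$. The first $T+1$ layers carry at least a third of $\|\phi\|_2^2$. Hence $\|\theta^*_{\rm deep}\|_2^2\ge q^{2T+2}\|\theta^*\|_2^2/12$. ∎

### A.2 Proof of Lemma 5.2

Let $\ell\ge2$ be the layer of block $a$, and write $(J,\chi)=(J_c,\chi_c)$. Let $W$ consist of the columns of $U$ in cell $c$, and put $x=\chi U_{*J}$. The matrix $W$ is standard Gaussian and independent of $v$.

**Step 1: Interpolation.** Let $\mathbf f=\mathbf e_{\ell-1}-\mathbf e_\ell$, with coordinates indexed by $0,\dots,L$. Gaussian regression gives $z_i=\widetilde z_i+\rho\mathbf f_ix$, where $\widetilde z$ is independent of $(v,W)$. For $t\in[0,1]$, define $\mathbb P_t$ by setting

$$z_i=\widetilde z_i+t\rho\mathbf f_ix,$$

generating the columns outside $c$ by (5.1), and running the algorithm on $X=U+G$ and $y=z_0$.

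The true law is $\mathbb P_1$. Under $\mathbb P_0$, the pair $(J,\chi)$ is independent of $(y,U,G)$ and the rest of $v$. The response does not move with $t$, because $\ell\ge2$. Under every $\mathbb P_t$, the matrix $G$ is independent of $(v,y,U)$. Thus $g_{b,\tau}$ is given by the same function for all $t$.

Condition on $(v,W,\widetilde z)$. For a block $b$ in layer $\ell(b)$, the mean of $U_b$ moves with velocity

$$H_b=\rho^2A_{\ell,\ell(b)}\,x\,\widetilde v_b^\top,\qquad \widetilde v_a=v_a-\chi\mathbf e_J,\qquad \widetilde v_b=v_b\ \ (b\ne a).$$

For blocks outside the layers, $H_b=0$. Differentiating the Gaussian density shows that, for bounded $\Phi(v,y,U,G)$,

$$\frac d{dt}\mathbb E_t\Phi=\sum_b\mathbb E_t[R_b\Phi],\qquad R_b=\langle H_b,\Xi_b\rangle/\nu. \tag{A.1}$$

Put $S_{b,\tau}=\langle H_b,g_{b,\tau}\rangle=\mathbb E_t[\langle H_b,G_b\rangle\mid\mathcal H_\tau]$.

Let $b\neq a$. Under the same conditioning, $R_b-\langle H_b,G_b\rangle$ is a centered Gaussian variable that is uncorrelated with $X_b$. It is therefore independent of $X_b$ and of all other blocks. Consequently, if $\Phi$ is bounded, $\mathcal H_\tau$-measurable, and depends on $(U_b,G_b)$ only through $X_b$, then

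$$\mathbb E_t[(R_b-S_{b,\tau})\Phi]=0. \tag{A.2}$$

Finally, $\|H_b\|_F\le2\rho^2\sqrt k\|x\|_2$ and $n\ge\log d$. So all the variables $R_b$ and $S_{b,\tau}$ have $L^p$ norm at most

$$\delta=C\rho^2\sqrt{kn\log d}. \tag{A.3}$$

**Step 2: Alignment.** Call an early visit $\tau'$ to a block $b\ne a$ *aligned* if

$$(x^\top g_{b,\tau'}v_b)^2>16\,e_{\tau'}\log d .$$

By a union bound, with probability at least $1-d^{-n}$, every $n$ columns of $W$ form a matrix of squared spectral norm at most $16n\log d$. On this event, for every vector $u$, fewer than $n$ columns satisfy $(W_{*j}^\top u)^2>16\|u\|_2^2\log d$. Under $\mathbb P_0$, the index $J$ is independent of $(W,g_{b,\tau'}v_b)$. Hence

$$\mathbb P_0(\tau'\text{ is aligned})\le2n/N. \tag{A.4}$$

For $b\ne a$, define

$$\psi_{b,\tau}=\min\{E_{b,\tau}/K,1\}+\mathbb 1(\text{some visit to $b$ up to time $\tau$ is aligned}).$$

This lies in $[0,2]$ and is a function of $(v,y,W,U_b,\pi_\tau)$. Put $\omega_\tau=\exp(-\sum_{b\ne a}\psi_{b,\tau})$.

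**Step 3: A differential inequality.** Let $a'$ be any block, and let $F\in[0,1]$ be a function of $(v,y,U_a,U_{a'},\pi_\tau)$. We claim that $f(t)=\mathbb E_t[\omega_\tau F]$ satisfies

$$|f'(t)|\le\eta f(t)+d^{-10}. \tag{A.5}$$

Let $\mathcal B$ be the set of blocks other than $a$ and $a'$. For $b\in\mathcal B$, the variable $\exp(\psi_{b,\tau})\omega_\tau F$ depends on $(U_b,G_b)$ only through the record, so (A.2) applies to it. Subtracting these identities from (A.1) gives $f'(t)=\mathbb E_t[\omega_\tau FY]$, where

$$Y=\sum_{b\in\{a,a'\}}R_b+M_\tau+\sum_{b\in\mathcal B}(R_b-S_{b,\tau})\big(1-\exp(\psi_{b,\tau})\big),\qquad M_{\tau}=\sum_{b\in\mathcal B}S_{b,\tau}.$$

Work on the event where $\omega_\tau\ge d^{-100}$ and all $|R_b|$ and $|S_{b,\tau'}|$ are at most $3\delta$. There $\sum_b\psi_{b,\tau}\le100\log d$. Since $\exp(\psi)-1\le4\psi$ on $[0,2]$, the first and third terms of $Y$ total at most $C\delta\log d$ in absolute value.

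The process $M$ is an $\mathcal H$-martingale that starts at zero. The sum of its squared increments satisfies

$$[M]_\tau\le4\sum_{b\in\mathcal B}\ \sum_{\text{visits }\tau'\le\tau\text{ to }b}S_{b,\tau'}^2 .$$

Only layers $\ell-1,\ell,\ell+1$ contribute, and by admissibility all their visits are early. We bound the inner sum in two cases.

- If $\psi_{b,\tau}<1$, no visit to $b$ is aligned and $E_{b,\tau}=K\psi_{b,\tau}$. The inner sum is at most $64\rho^4K\psi_{b,\tau}\log d$.
- If $\psi_{b,\tau}\ge1$, the inner sum is at most $9T\delta^2\le C\rho^4K\psi_{b,\tau}\log d$, because $K\ge Tkn$.

Thus $[M]_\tau\le V:=C\rho^4K\log^2d$ on our event.

Stop $M$ at time $\tau$, or earlier if $[M]$ exceeds $V$, and call the stopped value $M^*$. Burkholder's (1988) inequality states that $\|M\|_{L^p}\le(p-1)\|[M]^{1/2}\|_{L^p}$ for every martingale and $p\ge2$. The largest increment of $M$ has $L^p$ norm at most $2(Tm)^{1/p}\delta\le3\delta$. Hence

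$$\|M^*\|_{L^p}\le p(\sqrt V+3\delta)\le C\rho^2\sqrt K\log^2d .$$

On our event, $M_\tau=M^*$. For $C_2$ large, it follows that $|Y|\le\eta$ unless $\omega_\tau<d^{-100}$ or a negligible event occurs. Since $\|Y\|_{L^2}\le Cm\delta\le d$, these two exceptions contribute at most $d^{-10}$. This proves (A.5).

As $\eta\le1/2$, integrating (A.5) gives

$$|f(1)-f(0)|\le2\eta\min\{f(0),f(1)\}+2d^{-10}. \tag{A.6}$$

**Step 4: Removing the alignment penalty.** Write $w=w_{a,\tau}$. If no visit up to time $\tau$ is aligned, then $w=\omega_\tau$. Otherwise, let $\tau'$ be the first aligned visit. Then $w\le w_{a,\tau'}\le3\omega_{\tau'}$. Thus

$$0\le w-\omega_\tau\le3\sum_{\tau'\le\tau}\omega_{\tau'}\mathbb 1(\tau'\text{ is aligned}).$$

Each pair $(a,\tau')$ is admissible. Apply (A.6) to each term, taking $a'$ to be the block visited at time $\tau'$, and use (A.4). This gives $\mathbb E_t[w-\omega_\tau]\le CTmn/N$ for $t\in\{0,1\}$.

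Therefore, for every function $F\in[0,1]$ of $(v,y,U_a,\pi_\tau)$,

$$|\mathbb E_1[wF]-\mathbb E_0[wF]|\le2\eta\min_{t\in\{0,1\}}\mathbb E_t[wF]+CTmn/N. \tag{A.7}$$

The weight $w$ does not have $(J,\chi)$ among its arguments, so $\mathbb E_0[wF]=\mathbb E_0[w\overline F]$. Applying (A.7) to both $F$ and $\overline F$ yields

$$|\mathbb E_1[w(F-\overline F)]|\le4\eta\,\mathbb E_0[w\overline F]+CTmn/N\le8\eta\,\mathbb E_1[w\overline F]+CTmn/N .$$

For signed $F$, apply this to the positive and negative parts. ∎

### A.3 Proof of Lemma 5.3

Write $g=g_{a,\tau}$ and $w=w_{a,\tau}$, and let $g_{[c]}$ be the submatrix of $g$ on cell $c$. Let $\mathcal E$ be the event that $\|g_{*j}\|_2\le C\sqrt n$ for all $j$ and $\|g_{[c]}\|_2\le C\sqrt N$ for all $c$. This event depends only on $g$.

By Jensen's inequality, the $L^p$ norms of these quantities are bounded by those for $G$. Since $N\ge n\ge\log d$, the complement of $\mathcal E$ is negligible. By Cauchy–Schwarz, it contributes at most $1\le kn/m$ to $\mathbb E[we_\tau]$.

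With $\widetilde v^c=v_a-\chi_c\mathbf e_{J_c}$, we have $e_\tau\mathbb 1_{\mathcal E}=\sum_{c\subset a}(F_c+F'_c)$, where

$$F_c=\|g_{*J_c}\|_2^2\,\mathbb 1_{\mathcal E},\qquad F_c'=\chi_c\,g_{*J_c}^\top g\widetilde v^c\,\mathbb 1_{\mathcal E}.$$

Both are bounded by $Ckn$ in absolute value. Their averages over $(J_c,\chi_c)$ satisfy

$$\overline{F_c}\le\frac{\|g_{[c]}\|_F^2}N,\qquad\overline{F_c'}=0,\qquad\overline{|F_c'|}\le\frac{\|g_{[c]}\|_2}{\sqrt N}\|g\widetilde v^c\|_2\mathbb 1_{\mathcal E}\le C\big(\sqrt{e_\tau}\,\mathbb 1_{\mathcal E}+\sqrt{F_c}\big).$$

Apply Lemma 5.2 to each of these functions, after dividing by $Ckn$. The additive errors total

$$Ck^2n\cdot\frac{Tmn}N\le C\,\frac{kn}m\cdot\frac{s^4n}d\le C\,\frac{kn}m .$$

Put $\mathcal D=\sum_c\mathbb E[wF_c]$ and $Q=\mathbb E[we_\tau\mathbb 1_{\mathcal E}]$. With Cauchy–Schwarz, we obtain

$$\mathcal D\le\frac{5\,\mathbb E\|g\|_F^2}N+\frac{Ckn}m,\qquad Q\le\mathcal D+C\eta\big(k\sqrt Q+\sqrt{k\mathcal D}\big)+\frac{Ckn}m .$$

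The second inequality implies $Q\le C(\mathcal D+\eta^2k^2+kn/m)$. ∎

## B Proof of Theorem 3.3

Let $\|u\|_\sharp=\|u\|_2+\|u\|_1/\sqrt s$. Sorting the entries of $u$ and grouping them by $s$ writes $u$ as a sum of $s$-sparse vectors whose $\ell_2$ norms total at most $\|u\|_\sharp$. Gaussian covariance concentration (Vershynin, 2018, Section 4.7) and a union bound over supports of size $2s$ therefore give, with probability at least $1-C/d$,

$$|u^\top(H-\Sigma)u'|\le\delta_{n_0}\|u\|_\sharp\|u'\|_\sharp\quad\text{for all }u,u'.$$

The same holds for $X^\top X/n$ with $\delta_n$. A Gaussian tail bound also gives $\|\sigma X^\top\xi_0/n\|_\infty\le\delta_n/\sqrt s$.

With probability at least $1-C/d$, all recorded numbers are polynomially bounded in $d$. Rounding them to $C\log d$ bits then preserves the bound on $H$ and adds at most $\delta_n/\sqrt s$ to each entry of the gradient. Hence

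$$|u^\top(\widehat g(\theta)-\Sigma(\theta-\theta^*))|\le8\delta_n\|u\|_\sharp\quad\text{whenever }\|\theta-\theta^*\|_\sharp\le6. \tag{B.1}$$

Each gradient records $mn+d\le2d$ numbers, which gives the stated budgets.

**(a)** Suppose $\|\theta^{(t)}-\theta^*\|_\sharp\le R_t\le2$, as is true for $t=0$. The smooth part of the subproblem has a gradient at $\theta^*$ whose inner product with any $u$ is at most $\gamma_t\|u\|_\sharp$ in absolute value. So the objective at $\theta^*+u$ exceeds its value at $\theta^*$ by at least

$$\tfrac12u^\top Hu+\gamma_t\|u\|_1/\sqrt s-5\gamma_t\|u\|_2 .$$

Wherever this expression is nonpositive, we have $\|u\|_\sharp\le6\|u\|_2$. Then $u^\top Hu\ge(1-36\delta_{n_0})\|u\|_2^2\ge\frac12\|u\|_2^2$, and so $\|u\|_2\le20\gamma_t$. A minimizer therefore exists, and $\|\theta^{(t+1)}-\theta^*\|_\sharp\le R_{t+1}$.

The assumptions ensure $120\delta_{n_0}\le1/2$ and $960\delta_n\le1$. Thus $R_t\le2$ for all $t$, and $R_t\le2(120\delta_{n_0})^t+1920\delta_n$.

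**(b)** We use the following result of d'Aspremont (2008). Let $f$ be convex with $\kappa$-Lipschitz gradient on a compact convex set $\mathcal Q$. Suppose every gradient error has inner product at most $\Delta$ in absolute value with every difference of two points of $\mathcal Q$. Then $j$ accelerated steps, started at distance at most $R$ from a minimizer, leave an objective gap of at most $C\kappa R^2/j^2+3\Delta$.

Let $\theta$ be $s$-sparse with $\|\theta-\theta^*\|_2\le R\le1$. We start with $\theta=0$ and $R=1$. Apply the result to

$$f(\theta')=\tfrac12(\theta'-\theta^*)^\top\Sigma(\theta'-\theta^*),\qquad\mathcal Q=\{\theta':\|\theta'-\theta\|_\sharp\le3R\}\ni\theta^*,$$

using $\widehat g$ as the approximate gradient. By (B.1), we may take $\Delta=48R\delta_n$.

If $R\ge\varepsilon_{\rm stat}$, then $\lceil C\sqrt\kappa\rceil$ steps give $f\le R^2/32$, and hence error at most $R/4$. Keeping the $s$ largest entries at most doubles the error. Each restart therefore halves $R$. ∎

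## C Proof of Corollaries

**Corollary 3.4.** Theorem 3.3 gives the upper bounds. In part (b), we take $n_0=\min\{n,\lfloor B/(C\log d)\rfloor\}$. These bounds show that $T^*=s^{o(1)}$, so Theorem 3.2 applies with $T=T^*$. It gives

$$T^*+2\ge\frac{\log(1/(5\varepsilon))}{\log(1/q(\kappa_0))}.$$

In part (a), $\kappa_0=\kappa$. In part (b), Theorem 3.2(a) gives $q(\kappa_0)=(B/s)^{-1/2-o(1)}$ when $n\le sB$. Theorem 3.2(b) gives $q(\kappa_0)=B^{-1-o(1)}$ for all $n$. ∎

**Corollary 3.5.** Cut the stream into $m=\lceil\Gamma n/s\rceil\le s$ nearly equal blocks, and append the memory state to the record after each block. This produces a $(T,B,m)$-algorithm with $B=\max\{1,TmM/d\}\le s/\Gamma$. Also $n/m\le s/\Gamma$. For $C_5$ large, Assumption 1 holds and Theorem 3.2(a) gives $\kappa_0=\kappa$. ∎

**Corollary 3.6.** Apply Corollary 3.5 with $\kappa=2$ and sparsity $\lfloor s/\log d\rfloor$. Its conditions hold for large $d$. For $c_1$ small, $q^L\ge(\log d)^{-1/4}$. The error is then at least $\frac15(\log d)^{-1/4}$, whereas $\sqrt{s/n}\le(\log d)^{-1/2}$. By Lemma 5.1, every nonzero coefficient has magnitude at least $\frac12(\log d)^{1/4}\sqrt{\log d/n}$. ∎

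**Corollary 3.7.** A standard logistic variable has the law of $2\Psi\xi$, where $\xi$ is standard Gaussian and $\Psi$ is independent with the Kolmogorov distribution (Andrews and Mallows, 1974). That distribution satisfies $\mathbb P(\Psi\le u)\le Ce^{-1/u^2}$.

Draw independent pairs $(\Psi_i,\xi_i)$ for $i=1,\dots,n$, and put $\varrho=1/(C\sqrt{\kappa\log(2n)})$. With probability at least $5/6$, we have $2\Psi_i\ge\varrho\sigma$ for all $i$. The noise level $\sigma$ of our instance is known, so an algorithm can form the labels

$$\mathbb 1\Big(\varrho y_i+\sqrt{(4\Psi_i^2-\varrho^2\sigma^2)_+}\;\xi_i>0\Big).$$

Jointly with $X$, these are within total variation distance $1/6$ of logistic data with parameter $\varrho\theta^*$. Run the given algorithm on them, divide its output by $\varrho$, and apply Theorem 3.2 on the instance of Section 5.1. ∎
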